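# Universality and PSPACE-hardness of silencing experiments on supercritical random neural circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to study a neural circuit is to silence some of its neurons and see whether a behavior survives. Sharma and Srivastava proved that predicting the outcome is PSPACE-complete in the worst case. Their circuits are wired synapse by synapse to encode a formula, so the result leaves open whether typical circuits are hard to understand.

We answer this question for sparse random circuits of synchronous, noiseless, excitatory and inhibitory threshold neurons. Call a synapse *strong* if it can fire its target on its own, and let $\rho$ be the mean number of strong synapses entering a neuron. If $\rho<1$, or if all synapses are strong, then with high probability every silencing experiment can be predicted in polynomial time.

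If $\rho>1$ and not all synapses are strong, then almost every circuit with a strong path from input to output is *universal*. By silencing alone, a circuit with $n$ neurons can be made to emulate every bounded-degree circuit with up to $\varepsilon n/\log n$ neurons, with slowdown $O(\log n)$. The neurons to silence can be found in polynomial time, and the order $n/\log n$ is optimal for any wiring. Consequently, on almost every such circuit, predicting a worst-case silencing experiment is PSPACE-hard, even if at most $n^\delta$ neurons are silenced.

## 1 Introduction

### 1.1 Background

Silencing experiments ask which neurons a behavior needs (*vital sets*) and which neurons suffice for it (*degenerate circuits*). Ramaswamy [13] formalized these questions and proved them NP-hard. Sharma and Srivastava [14] showed that several are PSPACE-hard, because it is already PSPACE-complete to decide whether one spike at the input of a recurrent threshold circuit ever makes its output fire.

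These theorems leave two ways out. First, the reductions choose the whole wiring diagram, so the hard circuits could be extremely rare. Second, they build a new circuit for each instance, whereas a laboratory studies one circuit for years. Long study of that circuit might produce a compact model that predicts all further experiments on it.

We show that both ways out are closed for sparse random wiring, a standard null model of cortical connectivity [4], once activity can spread and neurons compute more than a disjunction.

### 1.2 Our contributions

Our *random connectome* has $n$ neurons with a common threshold $\theta\ge1$. A fraction $p$ are excitatory and the rest are inhibitory. Each ordered pair carries a synapse with probability $c/n$, with a random weight from a fixed finite set. All parameters other than $n$ are constants.

A synapse is *strong* if its weight is at least $\theta$. The mean number $\rho$ of strong synapses entering a neuron plays the role of the branching ratio of neuronal avalanches [3]. The model is *mixed* if a positive fraction of its synapses are not strong, that is, are inhibitory or subthreshold. A connectome is *conducting* if a path of strong synapses leads from the input neuron $I$ to the output neuron $O$. For $\rho>1$ this has probability bounded away from zero [11]. Formal definitions are in Section 2.

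**Theorem 1.1 (Universality).** *Suppose the model is mixed and $\rho>1$, and fix $\Delta$. There are $\varepsilon>0$ and a deterministic polynomial-time algorithm such that a random connectome $G$, conditioned on being conducting, has the following property with probability $1-o(1)$.*

*For every neural circuit $C$ with maximum degree at most $\Delta$ and $m\le\varepsilon n/\log n$ neurons, the algorithm, given $G$ and $C$, finds $O(m\log^2 n)$ neurons whose silencing makes $G$ emulate $C$ with slowdown $O(\log n)$.*

*If the algorithm may choose $I$ and $O$, no conditioning is needed.*

One connectome serves all circuits $C$, and the neurons of $C$ may compute arbitrary Boolean functions. No weight is changed and no individual synapse is removed. Even a designed circuit with $n$ neurons cannot improve on the order $n/\log n$ (Proposition 4.1).

Universality gives the hard side of a sharp computational transition.

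**Theorem 1.2 (Transition).**

1. *If $\rho<1$, or the model is not mixed, then with probability $1-o(1)$ a polynomial-time algorithm predicts every silencing experiment on $G$, for every choice of $I$ and $O$.*
2. *If $\rho>1$ and the model is mixed, then predicting silencing experiments is PSPACE-hard on almost every conducting connectome. For any fixed $\delta>0$, this holds for experiments that silence at most $n^\delta$ neurons.*

In the second case, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, typical conducting connectomes have no polynomial-size predictors, however much experimentation and computation go into finding one (Corollary 4.2).

The need for strong synapses disappears if experiments may also hold neurons active.

**Theorem 1.3 (Weak synapses).** *Let all weights be $\pm1$, with $\theta\ge2$ and $p<1$. Allow an experiment to choose $I$ and $O$, and to silence or hold active any other neurons.*

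1. *If $pc\ge\theta+3\sqrt\theta$, then for each $\Delta$ there is $\varepsilon>0$ such that, with probability $1-o(1)$, every circuit of degree at most $\Delta$ with at most $\varepsilon n/\log n$ neurons is emulated with slowdown $O(\log n)$ under an experiment that can be found in polynomial time.*
2. *If $c\cdot\Pr[\mathrm{Poisson}(pc)\ge\theta-1]<1$, then with probability $1-o(1)$ all such experiments can be predicted in polynomial time.*

For fixed $p$ and large $\theta$, these bounds place the transition at mean excitatory in-degree $pc=(1+o(1))\theta$.

In these results the wiring is random and the experiment is worst-case. We make no hardness claim about the intact connectome or about randomly chosen experiments, and we do not treat $\rho=1$.

**The main idea.** Silencing removes neurons, so every synapse between two surviving neurons stays in force. We must therefore find an *induced* copy of a suitably subdivided circuit, with all wires of equal length. Near $\rho=1$ the strong synapses barely percolate, and unwanted synapses may greatly outnumber them.

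We grow about $n/k^2$ small *modules*, made of trees that reach $k$ tips at depth $h=O(\log k)$. Two modules offer $k^2$ pairs of tips, which is enough for the modules to form an expander of large constant degree. Only $O(h)$ neurons per module lie on branches that this expander uses. An unwanted synapse therefore joins these branches to other used branches with probability only $O(h^2/k^2)$. Discarding the affected modules leaves a linear-size expander whose edges can be switched off individually by silencing. We find this *switchboard* once and then route each circuit through it deterministically.

### 1.3 Related work

The hardness results in [13, 14], for majority networks [10], and for circuit discovery in artificial networks [1] all use designed wiring.

The idea that a random network can be made universal goes back to Turing [15], who asserted it without proof for his "unorganised machines" with switchable connections. Valiant [16] computes on random graphs by modifying weights. Strong lottery ticket theorems [12] approximate feedforward networks by pruning individual weights of dense random ones. Williams et al. [19] approximate functions and finite-time dynamics with random weights and learned biases.

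Closest to our setting, Wilkerson, Moschoyiannis and Jensen [18] observed that cascades in random threshold networks begin to compute complex Boolean functions near the percolation threshold. The follow-up study [20] raises Turing completeness but explicitly does not claim it.

Our routing uses known ideas: the extension method of Friedman and Pippenger [8], its matching version [7] and algorithmic form [2], and the technique of growing two trees and retracting unused branches, as in Draganić, Krivelevich and Nenadov [6]. These produce subgraphs that need not be induced. Induced copies are known for long paths in slightly supercritical undirected random graphs [5] and for trees in sparse expanders [9]. The new ingredient here is the switchboard, which turns induced embedding into ordinary routing for every $\rho>1$.

## 2 Preliminaries

We write *whp* for "with probability $1-o(1)$ as $n\to\infty$".

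**Definition 2.1 (Neural circuit [14]).** A neural circuit is a directed graph with a Boolean function $f_v$ at each neuron $v$, and distinct input and output neurons $I$ and $O$. The state $v(t+1)$ is $f_v$ applied to the states of the parents of $v$ at time $t$. A neuron *fires* when its state is 1, and at time 0 only $I$ fires. The circuit is *non-trivial* if $O$ ever fires. Degrees count both incoming and outgoing edges.

As in [14], the input neuron of a circuit that we wish to emulate has no parents and fires only at time 0.

**Definition 2.2 (Silencing [13, 14]).** Silencing a set $S$ of neurons other than $I,O$ fixes their states at 0. The complement of $S$ is a *degenerate circuit* if this does not change whether the circuit is non-trivial. A set of neurons other than $I,O$ is *vital* if it meets every degenerate circuit. Holding a neuron active fixes its state at 1.

**Definition 2.3 (Random connectome).** Fix an integer $\theta\ge1$, numbers $0<p\le1$ and $c>0$, and finitely supported distributions $\nu_+$ and $\nu_-$ on the positive and negative integers.

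Of the $n$ neurons, a set $E$ of size $(p+o(1))n$ is excitatory and the rest are inhibitory. If $p=1$, all are excitatory. The neurons $I,O\in E$ are fixed in advance. Independently, each ordered pair $(u,v)$ with $u\ne v$ carries a synapse with probability $(c+o(1))/n$. Its weight $w(u,v)$ is drawn from $\nu_+$ if $u\in E$ and from $\nu_-$ otherwise. The update rule is
$$v(t+1)=\Big[\sum_u w(u,v)\,u(t)\ge\theta\Big].$$
Put $\rho=pc\,\nu_+([\theta,\infty))$. The model is *mixed* if $p<1$ or $\nu_+([\theta,\infty))<1$.

We write $\pi=(\rho+o(1))/|E|$ for the probability that a pair $(u,v)$ with $u\in E$ carries a strong synapse.

**Definition 2.4 (Emulation).** A circuit $G$, possibly under an experiment, *emulates* $C$ with slowdown $T\ge1$ if there are an injection $\varphi$ from the neurons of $C$ to those of $G$ and a time $t_0$ such that:

- $\varphi(v)$ fires exactly at the times $t_0+tT$ for which $v(t)=1$;
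- the output of $G$ fires at some time if and only if the output of $C$ does.

Emulations compose, and their slowdowns multiply.

### 2.1 The problems

**Problem 1 (Neural-Circuit-Simulation).**
INPUT: a threshold neural circuit $C$.
OUTPUT: YES if $C$ is non-trivial, and NO otherwise.

**Problem 2 (Silencing).**
INPUT: a connectome $G$ and a set $S$ of neurons.
OUTPUT: YES if $O$ ever fires when $S$ is silenced, and NO otherwise.

Both problems are in PSPACE by direct simulation. For a fixed $G$, Problem 2 is the problem of recognizing the degenerate circuits of $G$, or its complement.

We call Problem 2 *PSPACE-hard on almost every conducting connectome* if every language $L\in\mathrm{PSPACE}$ has a constant $\eta>0$ and a deterministic polynomial-time map $(G,x)\mapsto S$ with the following property. Conditioned on $G$ being conducting, whp, for all strings $x$ of length at most $n^\eta$, the pair $(G,S)$ is a YES instance exactly when $x\in L$.

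**Theorem 2.5 (Sharma and Srivastava [14]).** *Problem 1 is PSPACE-complete, even for circuits of maximum degree at most 6.*

## 3 Universality of random connectomes

Throughout this section the model is mixed and $\rho>1$.

### 3.1 Basic circuits

Fix a weight $w_0\ge\theta$ and a weight $w<\theta$, each carried by a positive fraction of the synapses. Put $r=\lceil\theta/w\rceil$ if $w>0$, and $r=w_0$ if $w<0$. Let $w_1=\dots=w_r=w$.

A *basic circuit* is a directed multigraph with out-degrees at most two, in which every node has *ports* $0,\dots,r$. Each edge enters one port, and each port receives at most two edges. A port is active when the tail of one of its edges fires. A node fires at time $t+1$ if the weights $w_i$ of its ports that are active at time $t$ sum to at least $\theta$. The input node has no incoming edges.

**Lemma 3.1.** *Every circuit $C$ with $m$ neurons and maximum degree at most $\Delta$ is emulated by a basic circuit with $O(m)$ nodes and slowdown $O(1)$. The basic circuit can be built in polynomial time.*

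*Proof.* Port 0 provides copying and two-input OR. If $w>0$, then $r\ge2$, and sending $x$ to port 1 and copies of $y$ to ports $2,\dots,r$ computes $x\wedge y$. If $w<0$, sending $x$ to port 0 and copies of $y$ to ports $1,\dots,r$ computes $x\wedge\neg y$. We then obtain $x\wedge y$ as $x\wedge\neg(x\wedge\neg y)$.

We use von Neumann's double-line encoding [17]. Give each neuron $v$ two *rails* $v^0,v^1$, where $v^b$ fires to indicate that $v$ has state $b$. Let $u_1,\dots,u_j$ be the parents of $v$, adding $v$ as a dummy parent if it has none. The rails are updated by
$$v^b\leftarrow\bigvee_{a:\,f_v(a)=b}\ \bigwedge_{i=1}^j u_i^{a_i}.$$
Since degrees are bounded, these formulas and the necessary copying take $O(1)$ nodes per neuron. Insert copy nodes so that the formulas are layered, with the same number $D=O(1)$ of steps from rails to rails.

Make each rail an OR node with room for one more incoming edge. Let the input node feed a complete binary tree with $2^{\lceil\log_2m\rceil}$ leaves, and connect one leaf to the rail $v^{v(0)}$ for each $v$. This loads the initial state of $C$ at a single time $t_0$. From then on only one layer is active at a time. By induction, $v^b$ fires exactly at the times $t_0+tD$ with $v(t)=b$. Take $\varphi(v)=v^1$, and use the 1-rail of the output neuron of $C$ as the output. ∎

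### 3.2 The switchboard

A *module* of depth $h$ and width $k$ is a subgraph of the connectome made of:

- an excitatory *center* $z$;
- neurons $z_0,\dots,z_r$, with a synapse $z_i\to z$ of weight $w_i$;
- for each $i$, an *in-tree* of strong synapses directed towards its root $z_i$;
- an *out-tree* of strong synapses directed away from its root $z$.

The $r+2$ trees are disjoint, and their non-root neurons are excitatory. Each has depth $h$ and exactly $k$ neurons at depth $h$, called its *tips*.

Consider disjoint modules divided into *gates*, *out-switches* and *in-switches*. A *link* is a strong synapse from a tip to a tip, of one of three kinds:

| Kind | From the out-tree of | To |
|---|---|---|
| $+$ | a gate or an out-switch | in-tree 0 of an out-switch |
| $0$ | an out-switch | in-tree 0 of an in-switch |
| $-$ | an in-switch | in-tree 0 of an in-switch, or any in-tree of a gate |

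A link $e$ extends through its two trees to a path $P(e)$ of length $2h+2$ from center to center.

The links define two bipartite graphs. In $B^+$, the left vertices are the out-trees of gates and out-switches, the right vertices are the out-switches, and adjacency is given by links of kind $+$. In $B^-$, the left vertices are all in-trees of gates and the in-trees numbered 0 of in-switches, the right vertices are the in-switches, and adjacency is given by links of kind $-$. We write $\Gamma(Y)$ for the neighborhood of a left set $Y$.

**Definition 3.2 (Switchboard).** Put $\alpha=2^{-22}$. Such a system of modules is a *switchboard* with parameters $N,d$ if the following hold, where $s=\lfloor\alpha N/d\rfloor$.

- **(S1)** There are at least $N/2$ gates.
- **(S2)** In $B^+$ and $B^-$, left degrees are at most $d$, and $|\Gamma(Y)|\ge\frac34d|Y|$ whenever $|Y|\le s$.
- **(S3)** Every set of at least $\alpha N/100$ out-switches has a link to every set of at least $\alpha N/100$ in-switches.
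- **(S4)** There are disjoint strong paths of length $O(\log n)$, namely $P_I$ from $I$ to the center of a gate $a_I$, and $P_O$ from the center of a gate $a_O$ to $O$. They meet the modules only in these centers.
- **(S5)** For every set $F$ of links, consider the gate centers and the neurons on $P_I$, $P_O$ and the paths $P(e)$, $e\in F$. The only synapses among these neurons are those of the listed paths.

**Lemma 3.3.** *There are constants $d\ge100$, $h$ and $k$, and a deterministic polynomial-time algorithm that whp finds a switchboard with $N=\Theta(n)$ in a random connectome conditioned on being conducting.*

*Proof.* We work without conditioning and show that whp either the construction succeeds or $G$ is not conducting. This suffices, because $G$ is conducting with probability $\Omega(1)$.

The algorithm examines $G$ through queries. A query asks whether one ordered pair carries a synapse with weight in a given set. Conditioned on the answers so far, the pairs remain independent, and a pair that has received no positive answer carries a synapse with probability at most $2c/n$. A neuron is *fresh* until the construction uses it.

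Choose $\xi>0$ and $\mu$ with
$$1<\mu<\mu':=\rho(1-\xi/p),$$
and with $\xi<(1-p)/2$ if $p<1$. Define $j_0=1$ and $j_{i+1}=\lceil\mu j_i\rceil$. We will choose $d$ large, and then $h$ large in terms of $d$. Put
$$k=j_h\ge\mu^h,\qquad N=\Big\lfloor\frac{0.975\,d\,|E|}{\rho k^2}\Big\rfloor .$$
In estimates that display $d$, $h$ or $k$, the hidden constants do not depend on these three numbers.

**Step 1: the input and the output.** Let $\omega=\lceil\log n\rceil$. Run a breadth-first search from $I$ along strong synapses, through fresh excitatory neurons. Stop after expanding $\omega$ neurons, or earlier if none is left to expand. Then do the same backwards from $O$. Call the resulting trees $X_I$ and $X_O$, and call their unexpanded neurons their *frontiers*.

Whp each tree has at most $\log^2n$ neurons, the first search does not meet $O$, and $X_I\cup X_O$ spans no synapses other than the tree edges. Given these events, if either search runs out of neurons then $G$ is not conducting.

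Each expansion discovers a binomial number of neurons with mean $\rho-o(1)>\mu$. By the law of large numbers, whp a search that does not run out ends with a frontier of size at least $(\mu-1)\omega$. Assume from now on that both do.

**Step 2: growing modules.** One attempt proceeds as follows. Take a fresh excitatory neuron $z$. Scan the fresh neurons $v$ once, asking whether $(v,z)$ has one of the weights still needed, until $z_0,\dots,z_r$ are found. Then grow the $r+2$ trees level by level. To form level $i+1$, scan the fresh excitatory neurons and accept a neuron as soon as a strong synapse in the required direction joins it to level $i$. Stop when $j_{i+1}$ neurons have been accepted. If a scan fails, discard the neurons used in the attempt.

Every query involves a fresh neuron and a neuron being expanded, and no neuron is expanded twice in the same direction. Hence no pair is queried twice.

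Suppose that at most $\xi n$ neurons have been used. The first scan then succeeds with probability $\Omega(1)$. The limiting probability of completing one tree is at least
$$\prod_{i\ge0}\Pr\big[\mathrm{Poisson}(\mu'j_i)\ge\lceil\mu j_i\rceil\big].$$
This product is positive, since its factors are positive and are $1-e^{-\Omega(j_i)}$ for large $i$. So for large $n$ an attempt succeeds, given the past, with probability at least a constant $\kappa>0$ that does not depend on $d$ or $h$.

An attempt uses at most $(r+2)(h+1)k$ neurons. Thus $\lceil6N/\kappa\rceil$ attempts use $O(dh/k)\,n$ neurons, which is less than $\xi n/2$ for large $h$. Whp at least $3N$ attempts succeed. Designate $N$ modules as gates, $N$ as out-switches and $N$ as in-switches.

**Step 3: links.** Tips were never expanded, so no pair that could be a link has been queried. Query all of them for strong synapses. Each potential edge of $B^+$ or $B^-$, and each potential connection from an out-switch to an in-switch, is present independently with probability
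$$1-(1-\pi)^{k^2}=(0.975+o(1))\,d/N.$$
Property (S3) fails with probability at most $4^N\exp(-0.9\,d\,(\alpha/100)^2N)$, which is $o(1)$ for large $d$.

Call a left vertex *regular* if its degree lies in $[0.95d,d]$. We claim that whp, in both graphs,
$$|\Gamma(Y)|\ge0.9\,d\,|Y|\quad\text{for every set $Y$ of at most $s$ regular left vertices.}\tag{1}$$

Condition on the left degrees, so that the neighborhoods are independent uniform sets of the given sizes. Fix $Y$ of size $y\le s$, and put $x=2^{21}dy/N\le1/2$. Reveal the at most $dy$ edges of $Y$ in turn. Each repeats an earlier right endpoint with probability at most $2dy/N$. A violation of (1) needs more than $dy/20$ repeats, so it has probability at most
$$2^{dy}(2dy/N)^{dy/20}=x^{dy/20}.$$
There are at most $(r+2)N$ left vertices, and hence at most $(2^{21}e(r+2)d/x)^y$ choices of $Y$. For large $d$, the product of these two bounds is at most $x^y$. Finally, $\sum_{y=1}^{s}(2^{21}dy/N)^y=o(1)$, because each term tends to zero and is at most $2^{-y}$. This proves (1).

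**Step 4: defective modules.** Declare a module *defective* if one of its left vertices is not regular, if it meets more than $2(r+4)d$ links, or if two links share one of its tips.

A module meets at most $(r+4)d$ links in expectation. The first two events therefore have probability $e^{-\Omega(d)}+o(1)$. The third has probability $O(d^2/k)$, since there are $O(k)$ tips and each meets $O(d/k)$ links in expectation. These events depend only on pairs with an end in the module. Two modules share a constant number of pairs, which contain a link with probability $O(1/n)$. The covariances are thus $O(1/n)$, and Chebyshev's inequality shows that whp there are at most $(e^{-\Omega(d)}+O(d^2/k))N$ such modules.

The *skeleton* of each remaining module consists of its center and its neurons that lie on some path $P(e)$. It has $O(dh)$ neurons. Reveal all pairs within the union of the skeletons. Call a synapse found there *stray* if it is neither a module edge nor a link. The number of stray synapses is dominated by a binomial variable with mean
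$$O\big((dhN)^2/n\big)=O(d^3h^2/k^2)\,N,$$
so whp it is at most twice this bound. Declare the modules at both ends of every stray synapse defective.

Next reveal the pairs between the skeletons and $X_I\cup X_O$, except for two *reserved* families: pairs from the frontier of $X_I$ to a skeleton, and pairs from a skeleton to the frontier of $X_O$. Whp this finds $O(\log^2n)$ synapses. Declare the modules they touch defective too.

Since $k\ge\mu^h$, choosing $d$ large and then $h$ large ensures that whp at most $\alpha N/100$ modules are defective.

**Step 5: restoring expansion.** Remove the defective modules. Then, as long as a remaining left vertex of $B^+$ has more than $0.15d$ removed neighbors, add it to a set $Z$, initially empty, and remove its module. All vertices of $Z$ are regular. While $|Z|\le s$, (1) gives, in the original graph,
$$0.9\,d|Z|\le|\Gamma(Z)|\le\alpha N/100+|Z|+0.85\,d|Z|.$$
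As $d\ge100$, this yields $|Z|\le\alpha N/(4d)<s$. Since $Z$ grows one vertex at a time, the process stops within this bound.

Do the same in $B^-$. That run removes no right vertex of $B^+$. Now every remaining left vertex has lost at most $0.15d$ neighbors, so (1) implies (S2). Fewer than $N/2$ modules have been removed, which gives (S1). Property (S3) is inherited.

**Step 6: attaching the input and the output.** Split the remaining gates into two halves. The reserved pairs have never been queried. For a frontier neuron of $X_I$, consider the event that it sends exactly one synapse to the remaining skeletons, and that this synapse is strong and ends at the center of a gate in the first half. These events are independent, and each has probability at least
$$(N/5)\,\pi\,(1-2c/n)^n=\Omega(1).$$
The size of the frontier tends to infinity, so whp one of them occurs. This defines $a_I$ and $P_I$. The symmetric argument with the second half defines $a_O$ and $P_O$. The trees have depth at most $\omega$, so (S4) holds.

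It remains to check (S5). By Steps 1, 4 and 6, a synapse among the listed neurons is an edge of $P_I$ or $P_O$, a module edge, or a link. For a module edge, the end farther from the center lies on some $P(e)$ with $e\in F$. That path contains the whole branch between this end and the center, and so contains the edge. For a link, note that a tip lies on $P(e)$ only if it is an end of $e$. No two links share a tip, so the link belongs to $F$. ∎

If the algorithm may choose $I$ and $O$, it omits the two searches and Step 6, and takes $I$ and $O$ to be the centers of two remaining gates. The construction then succeeds whp without conditioning.

### 3.3 Reserving switches

The rest of the argument is deterministic. The following lemma is a version of the online matching results in [2, 7], and we include a proof.

Consider a bipartite graph satisfying (S2), with $d\ge8$ and $s>4$. An *assignment* $M$ is a set of edges that covers each right vertex at most once and each left vertex at most twice. Let $U$ be the set of covered right vertices, and put $\mathrm{need}(y)=2-\deg_M(y)$ for a left vertex $y$. Call $M$ *safe* if
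$$|\Gamma(Y)\setminus U|\ge\sum_{y\in Y}\mathrm{need}(y)\qquad\text{whenever }|Y|\le s.$$

**Lemma 3.4.** *The empty assignment is safe, and deleting an edge preserves safety. If $M$ is safe, $|M|\le ds/8$ and $\mathrm{need}(y)>0$, then one can find in polynomial time an edge at $y$ whose addition gives a safe assignment.*

*Proof.* The first claim follows from (S2). Deleting an edge raises the need of its left end by one and frees a neighbor of that end, which proves the second.

For the third, start with $Z=\{y\}$. Repeatedly add to $Z$ any other left vertex with at least $d/2$ neighbors in $U\cup\Gamma(Z)$. Throughout,
$$|U\cup\Gamma(Z)|\le|U|+d/2+d|Z|/2.$$
If $|Z|$ reached $s$, (S2) would give $ds/4\le|U|+d/2$, which is false. So the process stops with $|Z|<s$.

By safety and Hall's theorem, there are disjoint sets $R(z)\subseteq\Gamma(z)\setminus U$ of size $\mathrm{need}(z)$, for $z\in Z$. A matching algorithm finds them. Add to $M$ an edge from $y$ to $R(y)$.

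Let $|Y|\le s$. The unused parts of the sets $R(z)$ meet the needs of $Y\cap Z$ inside $\Gamma(Z)$. Each vertex of $Y\setminus Z$ has fewer than $d/2$ neighbors in $U\cup\Gamma(Z)$. By (S2), $Y\setminus Z$ therefore has at least $\frac d4|Y\setminus Z|\ge2|Y\setminus Z|$ neighbors outside that set. Hence the new assignment is safe. ∎

### 3.4 The reduction

**Lemma 3.5.** *Suppose we are given a switchboard, with $N$ sufficiently large. Define the integer $q$ by $\alpha N/100\le2^q<\alpha N/50$. Let $C'$ be a basic circuit with $m'$ nodes, where $2m'(q+1)\le\alpha N/20$. In polynomial time one can find a set $K$ of $O(m'\log n)$ neurons such that silencing all other neurons makes $G$ emulate $C'$ with slowdown $T=(2q+3)(2h+2)$.*

*Proof.* Assign distinct gates to the nodes of $C'$, using $a_I$ and $a_O$ for its input and output. We route the at most $2m'$ edges of $C'$ one at a time, maintaining safe assignments in $B^+$ and $B^-$. A switch that is uncovered as a right vertex will always have its left vertex uncovered too.

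Consider an edge from node $x$ to port $i$ of node $x'$. Use Lemma 3.4 to assign one out-switch to the out-tree of the gate of $x$. Assign two further out-switches to the out-tree of that switch, and continue until the new switches form a complete binary tree with $2^q$ leaves. Do the same in $B^-$, starting from in-tree $i$ of the gate of $x'$.

By (S3), a link joins a leaf of the first binary tree to a leaf of the second. Keep the resulting route of $2q+3$ links, and delete all the other newly assigned edges.

Each finished route leaves $q+1$ edges in each assignment, and a temporary tree has fewer than $\alpha N/25$ edges. The assignments thus have size at most $0.09\,\alpha N\le ds/8$. Each tree of a gate is requested at most twice, by the definition of a basic circuit. So Lemma 3.4 applies at every step.

Let $F$ be the set of links on the routes. Let $K$ consist of the centers of the assigned gates and the neurons on $P_I$, $P_O$ and the paths $P(e)$, $e\in F$. By (S5), $K$ spans only the synapses of these paths.

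Each edge of $C'$ is now a path of exactly $T$ synapses between gate centers. Its last synapse has the weight of the intended port, and all the others are strong. Apart from gate centers, two such paths share neurons only when they leave through the same out-tree or merge in the same in-tree.

Hence the neuron $z_i$ of a gate fires at time $t+T-1$ exactly when a center feeding port $i$ fired at time $t$. The gate's center then applies the update rule of $C'$. The center of $a_I$ fires once, at the time $t_0$ equal to the length of $P_I$. By induction, the center assigned to $x$ fires exactly at the times $t_0+tT$ with $x(t)=1$. Finally, $O$ fires if and only if the center of $a_O$ does. ∎

*Proof of Theorem 1.1.* Find a switchboard by Lemma 3.3. This step does not depend on $C$. Convert $C$ to a basic circuit by Lemma 3.1. Since $N=\Theta(n)$ and $q=O(\log n)$, Lemma 3.5 applies when $\varepsilon$ is small enough, and the total slowdown is $O(\log n)$.

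It suffices to silence those neurons outside $K$ that receive a synapse from $K$. Indeed, only $I\in K$ fires initially and $\theta\ge1$, so by induction no neuron outside $K$ ever fires. Whp every out-degree in $G$ is at most $\log n$, so this silences $O(m\log^2n)$ neurons. ∎

## 4 Corollaries and matching bounds

We first show that the capacity in Theorem 1.1 is optimal.

**Proposition 4.1.** *Let $G$ be any neural circuit with $n$ neurons. If silencing can make $G$ emulate every circuit of maximum degree at most 3 with at most $m$ neurons, with any slowdowns, then $m=O(n/\log n)$.*

*Proof.* Put $a=\lfloor(m-2)/3\rfloor$. Take a chain of copy neurons $v_0\to\dots\to v_{2a+1}$ from input to output. For a permutation $\sigma$ of $\{1,\dots,a\}$, add neurons $u_i\leftarrow v_i\vee v_{a+\sigma(i)}$ for $1\le i\le a$. These are the only neurons that fire twice, and the unordered collection of their firing patterns determines $\sigma$.

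Thus $\sigma$ is determined by the silenced set, the image of $\varphi$, and the numbers $t_0$ and $T$. The neuron $\varphi(v_1)$ fires exactly once, whereas every state occurring at time $2^n$ or later recurs. Hence $t_0+T<2^n$. It follows that $a!\le16^n$, which gives the claim. ∎

*Proof of Theorem 1.2.* For part 2, let $L\in\mathrm{PSPACE}$. Theorem 2.5 turns a string $x$ into a circuit of degree at most 6 and size polynomial in $|x|$ that is non-trivial exactly when $x\in L$. We may assume $\delta<1$. If $|x|\le n^\eta$ for small enough $\eta$, this circuit has at most $n^{\delta/2}$ neurons. Theorem 1.1 emulates it by silencing $O(n^{\delta/2}\log^2n)\le n^\delta$ neurons.

For part 1, suppose first that the model is not mixed. Every neuron is then an OR, so $O$ fires exactly when some path from $I$ to $O$ avoids $S$.

Now let $\rho<1$, and fix a choice of $I$. Starting with $I$, process neurons one at a time by revealing their outgoing synapses. Queue a new excitatory neuron when it receives a strong synapse, or a second synapse, from the processed neurons. Let $X$ be the processed set when the queue empties.

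An excitatory neuron outside $X$ receives at most one synapse from $X$, and that synapse is not strong. By induction on time, no such neuron fires in any silencing experiment. Hence only $X$ and its out-neighbors can fire.

Fix a large constant $b$. For a suitable constant $b'$, the first $b\log n$ processed neurons send at most $b'\log n$ synapses, except with probability $n^{-2}$. While this bound holds, the number of neurons queued in one step is dominated by the sum of independent variables
$$\mathrm{Bin}(|E|,\pi)+\mathrm{Bin}(\lceil b'\log n\rceil,\,2c/n),$$
whose mean is $\rho+o(1)<1$. For large $b$, a Chernoff bound shows that the queue empties within $b\log n$ steps, except with probability $O(n^{-2})$.

By a union bound, whp every choice of $I$ confines all activity to $O(\log n)$ neurons. Only polynomially many states can then occur, so we can simulate until a state repeats. ∎

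**Corollary 4.2.** *Suppose the model is mixed and $\rho>1$, and fix $\delta>0$. There are sets $\mathcal G_n$ of connectomes, of probability $1-o(1)$ conditioned on being conducting, with the following properties.*

1. *Choose any $G_n\in\mathcal G_n$ for each large $n$. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, no polynomial-size Boolean circuits predict all experiments that silence at most $n^\delta$ neurons of $G_n$.*
2. *The hardness in Theorem 1.2 extends to two questions about the circuit left after the at most $n^\delta$ silenced neurons are deleted: whether it has a vital set of size one, and whether its minimum degenerate circuit has more than two neurons.*

*Proof.* Let $\mathcal G_n$ consist of the connectomes on which the construction of Theorem 1.1 succeeds for $\Delta=6$. Hardwiring $G_n$ into the reduction and composing it with a predictor gives polynomial-size circuits for any language in PSPACE. This proves part 1.

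For part 2, further silencing cannot make a neuron outside $K$ fire. So if the emulated circuit is non-trivial, every degenerate circuit contains the predecessor of $O$ on $P_O$, which is not $I$. Both answers are then YES. Otherwise $\{I,O\}$ is a degenerate circuit, and both answers are NO. ∎

*Proof of Theorem 1.3.* For part 1, put $j=\theta-1$. Hold active a fixed set $A$ of $\lfloor jn/c\rfloor$ excitatory neurons. Silence every other neuron that does not receive exactly $j$ synapses from $A$. The neurons outside $A$ are retained independently, with probability tending to
$$\beta=\frac{e^{-j}j^j}{j!}\ge\frac1{e\sqrt j}>\frac1{3\sqrt\theta}.$$

The synapses among the retained neurons are independent of this selection. The constant input from $A$ lowers the threshold of each retained neuron to 1. Whp these neurons therefore form a random connectome in the sense of Definition 2.3, with $\Theta(n)$ neurons, a positive fraction of them inhibitory, and branching ratio $\beta(pc-j)>1$. Apply Theorem 1.1 to it, letting the algorithm choose $I$ and $O$.

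For part 2, a neuron with fewer than $\theta$ excitatory parents can never be fired by its parents, so the experiment determines its states directly. Explore backwards from $O$, continuing only through neurons with at least $\theta$ excitatory parents. The explored set determines the behavior of $O$ in every experiment.

The incoming synapses of different neurons are independent. A neuron with $D_+$ excitatory and $D_-$ inhibitory parents contributes at most $(D_++D_-)\,[D_+\ge\theta]$ new neurons. This variable has uniformly bounded exponential moments, and its mean is at most
$$c\,\Pr[\mathrm{Poisson}(pc)\ge\theta-1]+o(1)<1.$$
A Chernoff bound and a union bound show that whp the explored set has size $O(\log n)$ for every $O$. Simulating that set until its state repeats takes polynomial time. ∎
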